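# The $T^{-3/4}$ Rate of Entropic Stable-Predictive CFR with Simultaneous Updates Is Tight in Large Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Farina, Kroer, Brown and Sandholm (2019) proved that CFR with optimistic local regret minimizers converges at rate $O(T^{-3/4})$ in two-player zero-sum games. We give a matching lower bound for their algorithm with the entropy regularizer, simultaneous updates, and fixed stepsizes that depend only on depth and are shared by the players. The hard instance is a matrix game of size $\mathrm{poly}(T)$ in which each player picks a strategy in two stages. If the second stepsize is at most twice the first, as in the original schedule, every weighted average of the first $T$ iterates has gap $\Omega(T^{-3/4})$. With $\lceil\log_2T\rceil$ stages, no relation between the stepsizes is needed. So the exponent cannot be improved in a guarantee that is polynomial in the depth and polylogarithmic in the number of actions. In contrast, with alternating updates and a small constant stepsize, the same algorithm converges at rate $O(T^{-1})$ in every two-player zero-sum game with perfect recall.

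## 1 Introduction

*Counterfactual regret minimization* (CFR) (Zinkevich et al., 2007) solves a zero-sum *extensive-form game* (EFG) by running one regret minimizer at each decision point. Farina et al. (2019a) lowered its $O(T^{-1/2})$ convergence bound to $O(T^{-3/4})$ by making these minimizers *stable* and *predictive*. Their experiments use *optimistic follow-the-regularized-leader* (OFTRL) with the entropy regularizer, under both simultaneous and alternating updates.

There is good reason to suspect that the exponent $3/4$ is an artifact of the proof. It comes from a stability argument of Syrgkanis et al. (2015), which turned out to be loose for entropic OFTRL in normal-form games (Chen and Peng, 2020). There, regret is polylogarithmic in both $T$ and the number of actions, even in general-sum games (Daskalakis et al., 2021). Optimistic methods that act on the whole tree also reach $O(T^{-1})$ in zero-sum EFGs (Farina et al., 2019b; 2022).

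In this paper we show that the exponent is real. Take a matrix game, and let each player pick a strategy in two stages with at most $n$ actions each. With simultaneous updates, the algorithm guarantees a gap of $O((\log n/T)^{3/4})$. For every large $T$ and all stage stepsizes $\eta_2\le2\eta_1$, we construct such a game with $n=\mathrm{poly}(T)$ in which one fixed strategy beats *each* of the first $T$ iterates by $\Omega(T^{-3/4})$. No choice of averaging weights can therefore help. We extend the bound to all depth-dependent stepsizes on deeper trees. At a polylogarithmic loss, we also give a single game that is hard for all $\eta_2\le 2\eta_1$. Finally, we show that alternating updates remove the obstruction and give $O(\log n/T)$ on two-stage games.

Earlier speedups within CFR change the algorithm or restrict the game. Clairvoyant CFR (Farina et al., 2023) uses an inner fixed-point loop, and Zhang et al. (2025) assume a fully mixed equilibrium. For the algorithm studied here with freely chosen stepsizes, we know of no published lower bound on the gap of the average beyond order $1/T$ (Daskalakis et al., 2011; Tsuchiya, 2025). The closest construction is that of Dagan et al. (2026), who use oscillators to give entropic OFTRL large regret in three-player general-sum games. Their mechanism needs fast oscillations, while ours uses slow ones and exploits the counterfactual predictions.

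We also borrow two familiar ideas. One is a chain of successive best responses, as in lower bounds for fictitious play (Goldberg et al., 2013). The other is the near-conservation of the log-partition function in zero-sum play (Mertikopoulos et al., 2018). Our analysis of alternation starts from the improvement term of Burch et al. (2019). Nguyen et al. (2026) prove $O(T^{-1})$ rates for alternating variants of regret matching in matrix games.

Our hard games grow with $T$, as is usual for lower bounds on nearly dimension-free methods. They do not rule out a better exponent with a constant that is polynomial in the size of the tree.

**Notation.** We write $\sigma(\theta)_i=e^{\theta_i}/\sum_je^{\theta_j}$ for the softmax map and $\|\cdot\|$ for the Euclidean norm. We work with utilities, which are negated losses.

## 2 Sequential Decision Making and Stable-Predictive CFR

We consider two-player zero-sum EFGs with perfect recall and payoffs in $[-1,1]$. A strategy assigns a distribution $\hat x_j$ to each decision point $j$ of a player, and we identify it with its sequence-form vector $x$. Let $\pi_j(x)$ be the product of the player's own action probabilities on the path to $j$. Let $\mathcal C_{j\alpha}$ be the set of decision points that can immediately follow action $\alpha$ at $j$. The *width* $W$ is the maximum of $\sum_j\pi_j(x)$ over both players and all strategies.

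Player 1 maximizes $x^\top Ay$ and Player 2 minimizes it. The *gap* of a pair of strategies is
$$\xi(\bar x,\bar y)=\max_xx^\top A\bar y-\min_y\bar x^\top Ay.$$

For a vector $g$ indexed by sequences, the *counterfactual vector* at $j$ is defined recursively by
$$Q_j(g,x)_\alpha=g_{j\alpha}+\sum_{j'\in\mathcal C_{j\alpha}}\langle Q_{j'}(g,x),\hat x_{j'}\rangle.$$
It depends on $x$ only strictly below $j$.

### 2.1 The Algorithm

A player receives utility vectors $u^1,u^2,\dots$ and predicts $u^t$ by $u^{t-1}$, with $u^0=0$. The algorithm of Farina et al. (2019a), with entropic OFTRL and stepsizes $\eta_j$, plays
$$\hat x_j^t=\sigma\Big(\eta_j\sum_{s<t}\hat u_j^s+\eta_j\hat m_j^t\Big),\qquad \hat u_j^t=Q_j(u^t,x^t),\qquad \hat m_j^t=Q_j(u^{t-1},x^t).\tag{1}$$
The update is computed bottom-up, because the prediction at $j$ uses the *new* decisions below $j$.

Player 1 receives $u^t=Ay^t$. Player 2 receives $-A^\top x^t$ under *simultaneous* updates, and $-A^\top x^{t+1}$ under *alternating* updates.

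### 2.2 Example: Choosing a Strategy in Stages

In an *$L$-stage game*, each player makes $L$ consecutive choices and observes nothing about the opponent. The width is $L$. Both players use stepsize $\eta_\ell$ at stage $\ell$. For two stages, with $n_2$ actions at the second, the schedule of Farina et al. (2019a) has $\eta_2=\eta_1/\sqrt{2n_2}$.

The game is *symmetric* if $A=-A^\top$. Simultaneous updates then give $x^t=y^t$ for all $t$.

**Definition 1.** A symmetric game is *$\varepsilon$-hard* for given stepsizes if, under simultaneous updates, some fixed strategy earns at least $\varepsilon$ against each of $x^1,\dots,x^T$.

In an $\varepsilon$-hard game, $\xi(\bar x,\bar y)\ge2\varepsilon$ for all $\bar x,\bar y$ in the convex hull of the first $T$ iterates.

## 3 Upper Bounds by Regret Decomposition

Both upper bounds follow from one standard identity.

**Lemma 1.** For all $g$ and all strategies $x,x'$,
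$$\langle g,x'-x\rangle=\sum_j\pi_j(x)\langle Q_j(g,x'),\hat x'_j-\hat x_j\rangle.$$

*Proof.* Let $E_j=\langle Q_j(g,x'),\hat x'_j\rangle-\langle Q_j(g,x),\hat x_j\rangle$. Then
$$E_j=\langle Q_j(g,x'),\hat x'_j-\hat x_j\rangle+\sum_\alpha\hat x_{j\alpha}\sum_{j'\in\mathcal C_{j\alpha}}E_{j'}.$$
Unrolling this from the top of the tree gives the claim. ∎

Part (i) below is the argument of Farina et al. (2019a), carried out in the $\ell_1$ norm. We include it as the benchmark for our lower bound.

**Theorem 1.** Suppose every decision point has at most $n\ge2$ actions and uses the same stepsize $\eta$.

(i) With simultaneous updates, the uniform averages satisfy
$$\xi\le\frac{2W\ln n}{\eta T}+\frac{2W\eta}T+18W^3\eta^3.$$
For $\eta=(\ln n/(W^2T))^{1/4}$, this is $O(W^{3/2}(\ln n/T)^{3/4})$.

(ii) With alternating updates and $\eta=1/(3W)$,
$$\xi\Big(\frac1T\sum_{t=1}^Tx^{t+1},\ \frac1T\sum_{t=1}^Ty^t\Big)\le\frac{6W^2\ln n+2}T.$$

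*Proof.* For Player 1, define
$$\Delta_j^t=\hat x_j^{t+1}-\hat x_j^t,\qquad e_j^t=\hat u_j^t-\hat m_j^t,\qquad \kappa^t=\sum_j\pi_j(x^t)\|\Delta_j^t\|_1,\qquad V_1=\sum_{t=1}^T(\kappa^t)^2.$$
Define $V_2$ in the same way for Player 2. Inequalities (2)–(5) also hold with the players exchanged.

Call a vector a *partial strategy* if it arises from a strategy by zeroing some entries. Partial strategies satisfy $|x'^\top Ay'|\le1$. Each entry of $Q_j(g,x)$ equals $\langle g,x'\rangle$ for a partial strategy $x'$. Hence Lemma 1 gives $|(x^{t+1}-x^t)^\top Ay'|\le\kappa^t$ for every partial $y'$, and likewise for Player 2. Since $e_j^t=Q_j(u^t-u^{t-1},x^t)$, under either protocol
$$\sum_{t=1}^T\max_j\|e_j^t\|_\infty^2\le1+V_2.\tag{2}$$

For arbitrary utilities and predictions, entropic OFTRL has regret at most $\ln n/\eta+\eta\sum_t\|e_j^t\|_\infty^2$ (Syrgkanis et al., 2015, Theorem 19). Apply Lemma 1 with $x'=x^t$ and with $x$ the comparator. The regret of Player 1 then satisfies
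$$R_1\le W\ln n/\eta+\eta W(1+V_2).\tag{3}$$

From time $t$ to $t+1$, the argument of $\sigma$ in (1) changes by $\eta(\hat m_j^{t+1}+e_j^t)$. By strong convexity of the negative entropy,
$$\eta\langle\hat m_j^{t+1}+e_j^t,\Delta_j^t\rangle\ge\|\Delta_j^t\|_1^2.\tag{4}$$
So $\|\Delta_j^t\|_1\le3\eta$, and $V_1,V_2\le9\eta^2W^2T$. Part (i) follows from (3) and $T\xi=R_1+R_2$.

For part (ii), define the improvement terms
$$I_1=\sum_{t=1}^T(x^{t+1}-x^t)^\top Ay^t,\qquad I_2=-\sum_{t=1}^T(x^{t+1})^\top A(y^{t+1}-y^t).$$
Expanding the definitions gives $T\xi=R_1+R_2-I_1$, as in Burch et al. (2019). The difference $I_1-I_2$ telescopes to $(x^{T+1})^\top Ay^{T+1}-(x^1)^\top Ay^1\ge-2$. Hence
$$T\xi\le R_1+R_2-\tfrac12(I_1+I_2)+1.$$
By Lemma 1, then (4), and finally the Cauchy–Schwarz inequality with (2),
$$\begin{aligned}I_1&=\sum_{t,j}\pi_j(x^t)\langle\hat m_j^{t+1},\Delta_j^t\rangle\ge\sum_{t,j}\pi_j(x^t)\Big(\frac{\|\Delta_j^t\|_1^2}{2\eta}-\frac\eta2\|e_j^t\|_\infty^2\Big)\\&\ge\frac{V_1}{2\eta W}-\frac{\eta W}2(1+V_2).\end{aligned}\tag{5}$$
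With $V=V_1+V_2$ and $\eta W=1/3$, we obtain
$$T\xi\le6W^2\ln n+\tfrac5{12}(2+V)-\tfrac34V+1\le6W^2\ln n+2.\qquad∎$$

## 4 A Hard Game for Simultaneous Updates

We now build a symmetric two-stage game, which we call the *relay game*. The idea, ignoring logarithms and taking $\eta_1=\eta_2=\eta$, is as follows.

The first-stage strategy travels along a chain of branches, each beaten by the next. Inside the current branch, the second-stage strategy oscillates. By symmetry the oscillation is worth exactly zero. However, the prediction in (1) evaluates the player's new strategy against the opponent's old one, and so it reports a gain of order $\eta$.

A timer keeps the oscillator off while the players enter a branch, and turns it on before they leave. They therefore leave each branch slightly late, which gives the next branch extra cumulative utility of order $\eta$. An oscillator dies out after about $\eta^{-2}$ iterations, but each branch supplies a new one. The extra utility thus accrues at rate $\eta^3$. This is enough to keep the current branch ahead of an action that steadily wins by a margin of that order.

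### 4.1 Choice of Payoffs

Let $J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. For $\Theta\in\mathbb R^2$, let
$$H(\Theta)=\ln\cosh\Theta_1+\ln\cosh\Theta_2-\tfrac12\Theta_1,\qquad q=(J\nabla H)^\top\nabla^2H\,(J\nabla H).$$
Then $H(0)=0$, $\|\nabla H\|\le2$ and $0\prec\nabla^2H\preceq I$, so $0\le q\le4$. The function $H$ is coercive and has bounded third derivatives. Its only critical value is $\frac12\ln\frac43-\frac14\ln3<-0.13$. By compactness, there is an absolute constant $q_0\in(0,1]$ such that
$$|H(\Theta)|\le1/10\quad\Longrightarrow\quad q(\Theta)\ge q_0.$$

Let $\Gamma=100/q_0$. Let $K\ge1$ be a large absolute constant, to be fixed in the proof of Lemma 4. Set
$$h=10\ln T,\qquad k=\lceil Kh\rceil,\qquad N=T+2,\qquad\nu=T^{-8}.$$
Throughout this section $T$ is sufficiently large, and $O(\cdot)$ hides absolute constants that do not depend on $K$. The notation $o(\cdot)$ refers to $T\to\infty$ with $K$ fixed, uniformly over stepsizes, branches and iterations. We assume
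$$T^{-1/4}\le\eta_2\le2\eta_1\le44h.\tag{6}$$
Section 5 treats the remaining stepsizes.

With $\eta=\min\{\eta_2,1/h\}$, define
$$\mu=\frac\eta{10k},\qquad b=\frac{\eta_1}{\eta_2}k\mu^2,\qquad a=100(\Gamma+2)h\mu^2,\qquad\varphi=\frac{ka}{2h},\qquad\delta=\frac{q_0ab}{40h}.\tag{7}$$
It follows from (6) that
$$k\mu=o(1),\qquad 1/T\le b=o(1),\qquad a=O(b/K),\qquad\varphi=O(k\mu^2),\qquad\delta=o(a).\tag{8}$$
The proofs below use the formulas for $\mu,a,\varphi,\delta$ only up to factors $1+o(1)$.

**First stage.** Each action has a *label* in $\{0,\dots,N\}$. There are $T^{100}=e^{10h}$ actions with label $0$, and one action with each other label. Let $S$ be the skew-symmetric matrix on labels with
$$S_{i+1,i}=a,\qquad S_{ji}=\delta\quad\text{for }j\ge i+2.$$

**Second stage.** There are $16^k$ *idle* actions and $4^k$ *active* actions. An active action is a tuple $\alpha=(\alpha_1,\dots,\alpha_k)$ of vectors in $\{\pm1\}^2$. For active $\alpha$, let $\chi(\alpha)=1$ and $f(\alpha)=\sum_l\alpha_l-(k/2,0)$. For idle $\alpha$, let $\chi(\alpha)=0$ and $f(\alpha)=0$. Define the skew-symmetric matrix
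$$B_{\alpha\alpha'}=\frac\mu kf(\alpha)^\top Jf(\alpha')+\varphi\big(\chi(\alpha)-\chi(\alpha')\big).$$
The first term is the oscillator and the second is the timer.

**Payoffs.** When $(i,\alpha)$ meets $(i',\alpha')$, where $i,i'$ are labels, the payoff is
$$\frac{S_{ii'}}{\eta_1}+\mathbf 1[i=i'\ge1]\,\frac{B_{\alpha\alpha'}}{\eta_2}.$$
Since $\|f\|\le2k$, its absolute value is at most $a/\eta_1+(4k\mu+\varphi)/\eta_2\le0.4+o(1)$. The tree depends only on $T$.

### 4.2 Bias of the Counterfactual Predictions

Let $p^t$ be the distribution of the label at time $t$, with $p^0=0$, and let $P^t=\sum_{s\le t}p^s$. Let $z_i^t$ be the second-stage strategy after label $i\ge1$. Since $\langle z,Bz\rangle=0$, the counterfactual utility of label $i$ is $(Sp^t)_i/\eta_1$. So (1) becomes
$$z_i^t=\sigma\Big(\sum_{s<t}p_i^sBz_i^s+p_i^{t-1}Bz_i^{t-1}\Big),\qquad p^t=\sigma(\theta^{t-1}+\zeta^t),\tag{9}$$
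where
$$\theta^t=(10h,0,\dots,0)+SP^t,\qquad\zeta^t=Sp^{t-1}+d^t,\qquad d_i^t=\frac{\eta_1}{\eta_2}\,p_i^{t-1}\langle z_i^t,Bz_i^{t-1}\rangle.$$
Here $d_0^t=0$ and $d^1=0$. The second stage affects the first only through the bias $d^t$.

**Lemma 2.** For all $i\ge1$ and $1\le t\le T$, there is $\lambda_i^t\in[0,4]$ such that
$$d_i^t=b\big(\lambda_i^t(p_i^t)^2+o(1)\big).$$
In particular $\|\zeta^t\|_\infty=o(1)$. Moreover:

- if $aP_i^{t-1}\le2h$, then $\lambda_i^t=o(1)$;
- if $4h\le aP_i^{t-1}\le(\Gamma+2)h$, then $\lambda_i^t\ge q_0-o(1)$.

*Proof.* Fix $i$ and drop it from the notation.

*Form of the iterates.* We show by induction that
$$z^t(\alpha)\propto\exp\big(\langle f(\alpha),\Theta^t\rangle+\varphi\chi(\alpha)(P^{t-1}+p^{t-1})\big)$$
for some $\Theta^t\in\mathbb R^2$, with $\Theta^1=0$. The sum of $e^{\langle f(\alpha),\Theta\rangle}$ over active actions is $4^ke^{kH(\Theta)}$. So, for $z^t$ of this form, the total probability $\omega^t$ of the active actions satisfies
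$$\ln\frac{\omega^t}{1-\omega^t}=-k\ln4+kH(\Theta^t)+\varphi(P^{t-1}+p^{t-1}).\tag{10}$$
The mean of $f$ under $z^t$ is $k\omega^tv^t$, where $v^t=\nabla H(\Theta^t)$. Thus
$$(Bz^t)_\alpha=\mu\omega^tf(\alpha)^\top Jv^t+\varphi(\chi(\alpha)-\omega^t).$$
Substituting into (9) completes the induction. With $w^t=p^t\omega^t$, $w^0=0$ and $v^0=v^1$, it gives
$$\Theta^t=\Lambda^{t-1}+\mu w^{t-1}Jv^{t-1},\qquad\Lambda^t=\mu\sum_{s\le t}w^sJv^s.$$

*The bias.* For $t\ge2$,
$$\Theta^t-\Theta^{t-1}=\mu\big(2w^{t-1}Jv^{t-1}-w^{t-2}Jv^{t-2}\big),\tag{11}$$
which has norm at most $6\mu$. Hence $\|v^t-v^{t-1}\|\le6\mu$. By (8) and (10), also $\omega^t-\omega^{t-1}=o(1)$. Since $J$ is skew-symmetric,
$$\langle z^t,Bz^{t-1}\rangle=k\mu\,\omega^t\omega^{t-1}(v^t-v^{t-1})^\top Jv^t+\varphi(\omega^t-\omega^{t-1}).\tag{12}$$
This is $O(k\mu^2)$ for every label. So every bias is $O(b)$, and $\|\zeta^t\|_\infty=o(1)$.

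By (9), it follows that $p^t-p^{t-1}=o(1)$. This also holds for $t=1$, because $p^1\le e^{-10h}$. Hence $w^t-w^{t-1}=o(1)$, and (11) equals $\mu(w^tJv^t+o(1))$. A Taylor expansion of $\nabla H$ at $\Theta^t$ now gives
$$(v^t-v^{t-1})^\top Jv^t=\mu\big(w^tq(\Theta^t)+o(1)\big).$$
Substituting into (12) proves the formula for $d^t$, with $\lambda^t=(\omega^t)^3q(\Theta^t)$. For $t=1$ the formula holds because $p^1=o(1)$.

*The timer.* The step $\Lambda^t-\Lambda^{t-1}$ is orthogonal to $v^t$ and has norm at most $2\mu p^t$. The segment from $\Lambda^{t-1}$ to $\Lambda^t$ lies within distance $4\mu$ of $\Theta^t$, so on it $\|\nabla H-v^t\|\le4\mu$. Therefore $|H(\Lambda^t)-H(\Lambda^{t-1})|\le8\mu^2p^t$. Summing, and using $\|\Theta^t-\Lambda^{t-1}\|\le2\mu$,
$$|H(\Theta^t)|\le8\mu^2P^{t-1}+4\mu.$$
If $aP^{t-1}\le(\Gamma+2)h$, this is at most $0.08+o(1)<1/10$, and so $q(\Theta^t)\ge q_0$.

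Within this range, consider the right side of (10). If $aP^{t-1}\le2h$, it is at most $k(1.1-\ln4+o(1))$, so $\omega^t=o(1)$. If $aP^{t-1}\ge4h$, it is at least $k(1.9-\ln4-o(1))$, so $\omega^t=1-o(1)$. ∎

### 4.3 Proof of Hardness

Define
$$D_i^t=\theta_{i+1}^t-\theta_i^t,\qquad\Phi^t=\ln\sum_je^{\theta_j^t}.$$
Let $\tau_0=0$. Let $\tau_{i+1}$ be the first $t>\tau_i$ with $D_i^t\ge h$, or $\infty$ if there is none. *Phase $i$* consists of the iterations $\tau_i<t\le\tau_{i+1}$. Since $\tau_i\ge i$, each iteration $t\le T$ lies in a phase with $i+1<N$.

An iteration $t$ in phase $i$ is *focused* if $p_i^t+p_{i+1}^t\ge1-\nu$. Our goal is to show that the first $T$ iterations are all focused.

**Lemma 3.** If $t\le T$ is a focused iteration in phase $i$, then $D_i^t-D_i^{t-1}=(1+o(1))a$ and
$$\Phi^t-\Phi^{t-1}=a\,p_i^tp_{i+1}^t\big(d_i^t-d_{i+1}^t+O(b/K)\big)+O(a\nu).$$

*Proof.* Drop the superscript $t$ and let $Y=Sp$. Then $\|Y\|_\infty\le a$, and
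$$Y_{i+1}=ap_i+O(a\nu),\qquad Y_i=-ap_{i+1}+O(a\nu).$$
This gives the first claim.

Let $\rho=\sigma(\theta^{t-1})$. By (9) and Lemma 2, $\rho_j=p_je^{-\zeta_j}/Z$ with $Z=1+o(1)$. We have
$$\Phi^t-\Phi^{t-1}=\ln\mathbb E_\rho e^Y=\mathbb E_\rho Y+O(\mathbb E_\rho Y^2).$$
Here $\mathbb E_\rho Y^2=O(a^2p_ip_{i+1}+a\nu)$, and
$$\mathbb E_\rho Y=ap_ip_{i+1}\frac{e^{-\zeta_{i+1}}-e^{-\zeta_i}}Z+O(a\nu)=(1+o(1))\,ap_ip_{i+1}(\zeta_i-\zeta_{i+1})+O(a\nu).$$
The claim follows because $\zeta_i-\zeta_{i+1}=d_i-d_{i+1}+O(a)$, each bias is $O(b)$, and $a=O(b/K)$. ∎

The score $\theta_j^t$ of a label far ahead of the current one grows like $\delta t$. We track the lead over these labels, $G_i=\Phi^{\tau_i}-\delta\tau_i$.

**Definition 2.** Phase $i$ *starts well* if:

- (a) $8h\le G_i\le\Gamma h$;
- (b) $\theta_j^{\tau_i}\le\Phi^{\tau_i}-h+\nu\tau_i$ for all $j<i$;
- (c) $i=0$ or $|aP_i^{\tau_i}-h|\le h/4$.

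Phase $0$ starts well, since $G_0=10h+o(1)$.

**Lemma 4.** Let $\tau_i\le t_0\le\min\{\tau_{i+1},T\}$. Suppose that iterations $1,\dots,t_0$ are focused and that phase $i$ starts well.

1. If $t_0<\min\{\tau_{i+1},T\}$, then iteration $t_0+1$ is focused.
2. If $t_0=\tau_{i+1}$, then phase $i+1$ starts well.

*Proof.* Call the phase *complete* if $t_0=\tau_{i+1}$.

*Step 1: the start of the phase.* Since $\sum_lP_l^t=t$, for every $j\ge1$
$$\theta_j^t=\delta t+(a-\delta)P_{j-1}^t+O\Big(a\sum_{l\ge j}P_l^t\Big).\tag{13}$$
Up to time $\tau_i$, the labels above $i$ have cumulative probability at most $\nu T$. By (13), (a) and (c), their scores at time $\tau_i$ are at most $\Phi^{\tau_i}-6h$. Together with (b), this gives $\theta_i^{\tau_i}=\Phi^{\tau_i}-o(1)$. Hence
$$D_i^{\tau_i}=-G_i+(a-\delta)P_i^{\tau_i}+o(1)\le-6h.\tag{14}$$

*Step 2: sums over the phase.* Let $\psi(D)=1/(1+e^{-D})$. For $\tau_i<t\le t_0$, equation (9) and Lemma 2 give
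$$p_{i+1}^t=(1+o(1))\,\psi(D_i^{t-1}),\qquad p_i^t=(1+o(1))\big(1-\psi(D_i^{t-1})\big).$$
Both $\ln\psi$ and $\ln(1-\psi)$ are $1$-Lipschitz. By Lemma 3, $D_i$ advances in steps of size $(1+o(1))a$. So for $r,r'\in\{0,1,2,3\}$ and $\tau_i\le t'\le t''\le t_0$,
$$a\sum_{t'<t\le t''}(p_i^t)^r(p_{i+1}^t)^{r'}=(1+o(1))\int_{D_i^{t'}}^{D_i^{t''}}(1-\psi)^r\psi^{r'}\,dD.\tag{15}$$

We have $D_i^{t_0}\le h+o(1)$, with equality if the phase is complete. Taking $(r,r')=(0,1)$ gives
$$aP_{i+1}^{t_0}\le h+o(h),\quad\text{with equality if the phase is complete.}\tag{16}$$
For $i\ge1$, taking $(r,r')=(0,0)$ and using (14) and (c) gives
$$a(t_0-\tau_i)\le G_i+h/2,\quad\text{and}\quad a(t_0-\tau_i)\ge G_i-h/2\ \text{ if the phase is complete.}\tag{17}$$
For $i=0$ it gives $at_0\le11h+o(h)$.

Taking $(r,r')=(1,1)$ gives $a\sum_tp_i^tp_{i+1}^t\le1+o(1)$. Also $Ta\nu=o(b)$ by (8). Summing Lemma 3, and using the bounds on $a(t_0-\tau_i)$, we get
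$$\Phi^{t_0}-\Phi^{\tau_i}=O(b),\qquad\delta(t_0-\tau_i)=O(b).\tag{18}$$

*Step 3: the next iteration.* A label $j<i$ loses to both $i$ and $i+1$. Its score therefore rises by at most $a\nu\le\nu$ per iteration of the phase, and (b) gives
$$\theta_j^{t_0}\le\Phi^{\tau_i}-h+\nu t_0\qquad(j<i).\tag{19}$$
Up to time $t_0$, the labels $j\ge i+2$ have cumulative probability at most $\nu T$. For them, (13), (16), (18) and (a) give
$$\theta_j^{t_0}\le\delta\tau_i+h+o(h)\le\Phi^{\tau_i}-6h.$$
By (18), every score outside $\{i,i+1\}$ is thus at most $\Phi^{t_0}-h+o(1)$. Under the hypothesis of claim 1, equation (9) shows that these labels have total probability at most $Ne^{-h+o(1)}\le\nu$ at time $t_0+1$. This proves claim 1.

*Step 4: the gain over a complete phase.* Suppose the phase is complete and $i\ge1$. By (16) and Lemma 2, $d_{i+1}^t=o(b)$ throughout the phase. Lemmas 2 and 3 then give
$$\Phi^{\tau_{i+1}}-\Phi^{\tau_i}=ab\sum_{\tau_i<t\le\tau_{i+1}}\lambda_i^t(p_i^t)^3p_{i+1}^t+O(b/K).$$
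By (a), (c) and (17), we have $aP_i^{t-1}\le(\Gamma+2)h$ throughout the phase. Once $D_i^{t-1}\ge-h$, equations (14) and (15) give
$$aP_i^{t-1}\ge(1-o(1))\int_{-6h}^{-h}(1-\psi)\,dD\ge4h.$$
From then on, $\lambda_i^t\ge q_0-o(1)$. At all times, $0\le\lambda_i^t\le4$.

The integral of $(1-\psi)^3\psi$ is $1/3$ over $\mathbb R$, and $1/3-o(1)$ over $[-h+1,h]$. By (15), the gain lies between $q_0b/3-O(b/K)$ and $4b/3+O(b/K)$. We fix $K$ large enough that
$$q_0b/4\le\Phi^{\tau_{i+1}}-\Phi^{\tau_i}\le2b.\tag{20}$$

*Step 5: the next phase.* Suppose the phase is complete. Condition (c) for phase $i+1$ follows from (16). Condition (b) holds for $j=i$ by the definition of $\tau_{i+1}$. For $j<i$ it follows from (19) and (20).

It remains to check (a). By (18), $G_{i+1}-G_i=o(1)$, which settles the case $i=0$. For $i\ge1$,
$$G_{i+1}-G_i=\big(\Phi^{\tau_{i+1}}-\Phi^{\tau_i}\big)-\frac{q_0b}{40}\cdot\frac{a(\tau_{i+1}-\tau_i)}h.$$
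We compare the two terms using (17) and (20).

- If $G_i\le9h$, the subtracted term is at most $9.5\,q_0b/40<q_0b/4$, so the lead increases.
- If $G_i\ge(\Gamma-1)h$, the subtracted term is at least $98\,b/40>2b$, so the lead decreases.

Since the change is $o(1)$, in all cases $G_{i+1}\in[8h,\Gamma h]$. ∎

**Proposition 1.** There is an absolute constant $c_1>0$ such that, for large $T$ and stepsizes satisfying (6), the relay game is $\varepsilon$-hard with
$$\varepsilon=c_1\frac{\min\{\eta_2,1/h\}^4}{\eta_2h^3}.$$
The same game remains $\varepsilon$-hard if each stepsize is multiplied by a factor in $[e^{-1/h},e^{1/h}]$.

*Proof.* By Lemma 4 and induction on $t_0$, iterations $1,\dots,T$ are focused. In particular $p_N^t\le\nu$. Label $N$ beats every other label by at least $\delta/\eta_1$. So a pure strategy with label $N$ earns at least $(1-\nu)\delta/\eta_1-\nu$ against each iterate. By (7), $\delta/\eta_1$ is a constant multiple of $\eta^4/(\eta_2k^3)$. This is much larger than $\nu$, and the first claim follows.

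Perturbing the stepsizes in the same game multiplies $(a,\delta)$ by one factor $1+o(1)$ and $(\mu,\varphi)$ by another. Define $b$ by its formula in (7), using the new values. Then (8) still holds, and the other formulas in (7) hold up to factors $1+o(1)$. This is all that the proofs used. ∎

## 5 Lower Bounds Across Stepsizes

Very small and very large stepsizes fail for simpler reasons. The next two games use the tree of Section 4.1, and the payoffs of each depend on only one stage.

**Lemma 5.** For each $\varepsilon\in(0,1]$, there is a game that is $\varepsilon/2$-hard whenever $\eta_2\le\ln T/(\varepsilon T)$.

*Proof.* Fix a second-stage action $\alpha^*$ and use the payoff $\varepsilon(\mathbf 1[\alpha=\alpha^*]-\mathbf 1[\alpha'=\alpha^*])$. At time $t\le T$, the weight of $\alpha^*$ is at most $e^{\eta_2\varepsilon t}\le T$ times that of any other action. There are more than $T$ other actions, so $\alpha^*$ has probability at most $1/2$. Playing $\alpha^*$ therefore earns at least $\varepsilon/2$. ∎

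**Lemma 6.** For large $T$, there is a game that is $1/4$-hard whenever $\eta_1\ge22h$.

*Proof.* Use the payoff $S_{ii'}$ with $a=1$ and $\delta=1/2$. We show by induction that $p_{t-1}^t\ge1-\nu$ for $t\le T$. This is clear for $t=1$.

Suppose it holds up to time $t$. At time $t+1$, the cumulative utility plus the prediction of label $j$ is within $2(t+1)\nu$ of $\sum_{l<t}S_{jl}+S_{j,t-1}$. This quantity equals $(t+3)/2$ for $j=t$, and is at most $(t+1)/2$ otherwise. So the log-weight of label $t$ exceeds that of every other label by at least $\eta_1/2-10h\ge h$. The other labels then have total probability at most $Ne^{-h}\le\nu$.

It follows that label $N$ earns at least $(1-\nu)/2$ against every iterate. ∎

Together with Proposition 1, these lemmas give our main result.

**Theorem 2.** There are absolute constants $c,C>0$ such that the following holds for all sufficiently large $T$. There is a two-stage tree with at most $T^C$ actions per decision point on which, for all stepsizes $0<\eta_2\le2\eta_1$, some symmetric game with payoffs in $[-1,1]$ is $cT^{-3/4}$-hard. In particular, under simultaneous updates of (1),
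$$\xi(\bar x,\bar y)\ge2c\,T^{-3/4}$$
for all $\bar x,\bar y$ in the convex hull of the first $T$ iterates.

If also $\ln T/T\le\eta_2\le1/(10\ln T)$, the game can be chosen to be $\varepsilon$-hard with
$$\varepsilon=c\Big(\frac{\ln T}{\eta_2T}+\frac{\eta_2^3}{\ln^3T}\Big).$$

*Proof.* The tree of Section 4.1 has $\mathrm{poly}(T)$ actions per decision point, because $k=O(\log T)$. There are three cases.

- If $\eta_1\ge22h$, use Lemma 6.
- If $\eta_2\le hT^{-1/4}$, use Lemma 5 with $\varepsilon=T^{-3/4}/10$.
- Otherwise (6) holds, and we use Proposition 1. For $\eta_2\le1/h$, it gives hardness $c_1(\eta_2/h)^3\ge c_1T^{-3/4}$. For $\eta_2>1/h$, it gives at least $c_1/(44h^8)\ge c_1T^{-3/4}$.

For the second statement, it suffices to obtain the larger of the two terms up to a constant. Lemma 5 gives the first term. The second term is the larger one only when $\eta_2\ge T^{-1/4}$, and then Proposition 1 or Lemma 6 gives it. ∎

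On these trees, Theorem 1(i) gives $O((\ln T/T)^{3/4})$, so Theorem 2 is tight up to a factor of order $(\ln T)^{3/4}$. For a common stepsize $\eta$ in the stated range, the terms $1/(\eta T)$ and $\eta^3$ of the stable-predictive analysis are both necessary, up to logarithms. On the same trees, alternating updates with $\eta=1/6$ give $O(\ln T/T)$.

Letting the stepsizes grow quickly with depth does not help on deeper trees.

**Corollary 1.** Let $T$ be large and $L=\lceil\log_2T\rceil$. There is an $L$-stage tree with $\mathrm{poly}(T)$ actions per decision point on which, for all $\eta_1,\dots,\eta_L>0$, some symmetric game is $\Omega(T^{-3/4})$-hard.

*Proof.* Let $n_1,n_2$ be the numbers of actions at the two stages in Section 4.1, and give every stage $n_1n_2$ actions. Duplicating all actions equally often does not change the dynamics, so any stage can play either role.

Suppose the payoffs depend only on stages $\ell$ and $\ell+1$. Later stages do not affect the counterfactual vectors at these two stages. All decision points at stage $\ell$ have identical subproblems and behave identically, so earlier stages do not matter either. The two stages therefore follow the two-stage dynamics. The same reasoning applies to payoffs that depend on a single stage.

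If $\eta_{\ell+1}\le2\eta_\ell$ for some $\ell$, apply Theorem 2 at these stages. Otherwise $\eta_L>T\eta_1/2$, so $\eta_1\le T^{-1/4}$ or $\eta_L\ge22h$. In the first case, place the game of Lemma 5 at stage $1$, with $\varepsilon=T^{-3/4}$. In the second, place the game of Lemma 6 at stage $L$. ∎

Tuning the two stepsizes after seeing the game does not change the exponent either.

**Corollary 2.** For large $T$, there is a single symmetric game of size $\mathrm{poly}(T)$ that is $\Omega(T^{-3/4}/\ln^4T)$-hard for all $0<\eta_2\le2\eta_1$. It consists of a public chance move with $O(\ln^4T)$ outcomes, followed by a two-stage game.

*Proof.* In logarithmic coordinates, region (6) lies in a square of side $O(h)$. It therefore contains a $1/h$-net with $O(h^4)$ points. Take the relay game of each net point, the game of Lemma 5 with $\varepsilon=T^{-3/4}/10$, and the game of Lemma 6. Let chance choose one of these $F=O(h^4)$ games uniformly and announce it.

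Each component evolves as it would alone with stepsizes $\eta_1/F$ and $\eta_2/F$. By the case analysis of Theorem 2 and the second claim of Proposition 1, some component is $\Omega(T^{-3/4})$-hard for these stepsizes. Play its winning strategy there. In every other component, play an equilibrium strategy, which earns at least $0$ by symmetry. This earns $\Omega(T^{-3/4}/F)$ against every iterate. ∎

## 6 Conclusions

For entropic stable-predictive CFR with simultaneous updates and shared depth-dependent stepsizes, $3/4$ is the best exponent in any guarantee that is polynomial in the width and in $\log n$. In our construction, the loss comes from counterfactual predictions that overvalue a subtree whose strategy is still moving. Under alternating updates, that movement produces an improvement term which pays for all prediction errors, and the rate becomes $O(T^{-1})$.

The lower bound does not cover other regularizers or predictors. It also does not cover stepsizes that vary over time, between the players, or within a stage. The exponent $C$ is large, and we have not tried to optimize it. Finding the smallest games in which the rate $T^{-3/4}$ appears is a natural next step.
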